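# Stochastic Gradient Tethered Dynamics: Optimal Minibatch Sampling for Arbitrary Convex Losses

Claude

*Autonomous unpublished manuscript*

**Roadmap**

1. Introduction
2. Setting: convex losses, with moments taken under the posterior only
3. SGBD and tamed SGLD can fail to have an invariant distribution
4. Tethered dynamics: algorithm, bias, and a matching lower bound for all algorithms
5. Examples: skewed targets, well-specified Bayesian models
6. Conclusion
7. Appendix: proofs

## 1 Introduction

Stochastic gradient MCMC makes Bayesian computation affordable on large datasets by reading one small minibatch per iteration. Its prototype, stochastic gradient Langevin dynamics (SGLD) [24], moves by a multiple of the estimated gradient. Where the gradient is steep the chain overshoots, and it can be transient even with exact gradients [19]. Subsampling adds a second difficulty, because the gradient noise typically explodes together with the gradient. Poisson regression already has both features.

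Mauri and Zanella [14] addressed this problem with stochastic gradient Barker dynamics (SGBD), a minibatch version of the Barker proposal [10] in which the gradient affects the direction of a move but never its length. In their experiments SGBD is much less sensitive than SGLD to irregular targets. They also identify a *breaking point*, a noise level beyond which a bounded move cannot reproduce the effect of the true gradient. They leave open how the invariant distribution depends on the step-size. Behind their work lies a basic question: is there a minibatch sampler whose accuracy and cost do not depend on how irregular the losses are in regions where the posterior has little mass?

The available guarantees do not answer it. The analysis of [7] covers Lipschitz or smooth potentials. Tamed schemes [4, 11, 13] and the unadjusted Barker scheme [9] admit superlinear gradients, with constants that depend on global growth bounds. The high-accuracy samplers of [6] need a globally Hölder gradient, and control of the noise either uniformly or along the trajectory of an ideal chain. The tight bounds of [17] concern smooth targets and uniformly bounded variance in fixed dimension, while [20] treats state-dependent heavy-tailed noise with guarantees in Fisher information. Closest to our result are the proximal Langevin methods. The stochastic one in [21] requires proximal maps and uniform moment bounds. In [22] a posterior average of the squared gradient replaces a Lipschitz constant, but only for a term whose proximal map is available, and the remaining stochastic term must be smooth.

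In this paper we answer the question for all convex losses. Let $R^2$ be the posterior mean squared distance from the starting point, and let $J$ be the *posterior mean* of the squared norm of the stochastic gradient. We introduce an explicit algorithm, stochastic gradient tethered dynamics (SGTD), whose squared Hellinger error after $T$ iterations with step-size $\sigma$ is at most

$$C\Big(\frac{R^2}{T\sigma^2}+\sigma^2J\Big),$$

with $C$ an absolute constant. When this bound is small, an iteration costs about one minibatch gradient on average. No smoothness, Lipschitz or growth condition is imposed on the losses or on the noise.

We then determine the complexity of the problem. If the stochastic gradient has $p$-th moment at most $G^p$ under the posterior, with $1<p\le2$, then

$$\big((RG)^p/\varepsilon\big)^{1/(p-1)}$$

gradient evaluations are necessary and sufficient for squared Hellinger error $\varepsilon$, in every dimension, up to constants and powers of $\log(1/\varepsilon)$. In contrast, SGBD and tamed SGLD can be transient in the same class, whatever their step-size. To our knowledge, this is the first guarantee for a stochastic gradient sampler whose quantitative assumptions are all expectations under the target.

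Our proof uses the Wasserstein scheme of [7], together with two dimension-free inequalities for convex losses. The first rests on Prékopa's theorem, in the spirit of [3]. The second adapts the contact-set argument of Alexandrov, Bakelman and Pucci [5]. The idea that a proximal step only feels the noise at the solution comes from optimization [1].

## 2 Analytical Setting

The target is

$$\pi(\theta)=Z^{-1}e^{-f(\theta)},\qquad\theta\in\mathbb R^d,$$

and we have access to independent copies of a random function $F$ with mean $f$. In a Bayesian model with prior $p(\theta)$ and observations $Y_1,\dots,Y_N$,

$$F(\theta)=-\log p(\theta)-\frac Nn\sum_{i\in\mathcal S_n}\log p(Y_i\mid\theta),\tag{1}$$

where $\mathcal S_n$ is a random minibatch of size $n$. In the notation of [14], $f=-g$ and $\nabla F=-\hat\nabla g$.

**Condition 1.** *The random function $F:\mathbb R^d\to\mathbb R$ is convex, $\mathbb E|F(\theta)|<\infty$ and $\mathbb EF(\theta)=f(\theta)$ for every $\theta$, and $Z<\infty$.*

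Differentiability is not required, and $\nabla F$ denotes any jointly measurable choice of subgradient. We place the origin at the user's starting point.

**Condition 2.** *For some $p\in(1,2]$ and finite $R,G$,*

$$\int|\theta|^2\,\pi(d\theta)\le R^2,\qquad\int\mathbb E|\nabla F(\theta)|^p\,\pi(d\theta)\le G^p.$$

We also write $J=\int\mathbb E|\nabla F|^2d\pi$, which may be infinite. Accuracy is measured by $\mathrm{Hel}^2(\mu,\nu)=\frac12\int(\sqrt\mu-\sqrt\nu)^2$, which satisfies

$$\mathrm{Hel}^2\le\mathrm{TV}\le\sqrt2\,\mathrm{Hel},\qquad\mathrm{Hel}^2\le\tfrac12\mathrm{KL}.\tag{2}$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3 Bounded Moves with Fresh Minibatches

Let $v=\nabla F(\theta)$ for a fresh copy of $F$. The following schemes have mean increment $-\psi(v)$ with $\psi$ bounded.

- *Vanilla SGBD* draws $z_j\sim N(\sigma,(0.1\sigma)^2)$ for each coordinate. It adds $z_j$ with probability $(1+e^{z_jv_j})^{-1}$ and subtracts it otherwise. Thus $\psi_j(v)=\mathbb E[z_j\tanh(z_jv_j/2)]$.
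- *Extreme SGBD* adds $-|z_j|\,\mathrm{sign}(v_j)$.
- *Tamed SGLD* and *clipped SGLD* add $-\psi(v)+N(0,\sigma^2I)$. For a parameter $a>0$, they use $\psi(v)=\frac{\sigma^2}{2}v/(1+a|v|)$ and $\psi(v)=\frac{\sigma^2}2v/\max(1,a|v|)$, respectively.

Bounding the drift prevents overshooting, but it also gives steep minibatches less weight than flat ones. This can reverse the direction of the mean move.

**Proposition 1.** *Fix any of these four schemes and any value of its parameters. There is a model on $\mathbb R^2$ satisfying Condition 1, with $N=3$, $n=1$ and $R,J\le C$, on which the chain tends to infinity with positive probability from a nonempty open set of starting points. For vanilla SGBD, tamed SGLD and clipped SGLD this holds from every starting point, and there is no invariant probability distribution.*

All proofs are in the appendix. Proposition 1 concerns long-run behaviour, and an escape from the bulk of the posterior may take a very long time. It does show that no choice of step-size based on $R$ and $J$ controls the invariant distribution of these schemes.

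## 4 The Stochastic Gradient Tethered Dynamics Algorithm

### 4.1 The tethered move

We keep the principle of the Barker proposal that a single gradient should displace the state by at most the step-size. When a minibatch is too steep for one such move to deliver its full weight, we use *the same minibatch again*. During these repetitions the state is pulled back towards the point at which the minibatch was drawn. We call this pull the tether.

Let $B$ be the closed ball of radius $\rho\in(0,\infty]$ about the origin, and let $\mathrm{proj}$ be the projection onto $B$. The choice $\rho=\infty$ means no projection.

**Algorithm 1: Stochastic Gradient Tethered Dynamics (SGTD)**

```
Input: σ, ρ, x^(0) ∈ B
for t = 1, ..., T do
    Draw z ~ N(0, I) and set θ^(t) ← x^(t-1) + σ z;
    Draw a minibatch loss F;
    Set x ← proj(θ^(t)) and ω ← 1;
    while ω > 1/2 do
        v ← ∇F(x);
        λ ← min{ 1 − 1/(2ω), 1/(σ|v|) };
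        x ← proj( (1 − λ) x + λ θ^(t) − λ σ² v );
        ω ← (1 − λ) ω;
    end
    Set x^(t) ← x;
end
```

The samples are the points $\theta^{(t)}$. We write $K_t$ for the number of gradient evaluations at iteration $t$. If $\rho=\infty$ and $\sigma|\nabla F(\theta^{(t)})|\le2$, then $K_t=1$ and $x^{(t)}=\theta^{(t)}-\frac{\sigma^2}2\nabla F(\theta^{(t)})$, which is the SGLD update. Above this threshold the inner loop runs a normalized subgradient method on a proximal problem. It is related to adaptive time-stepping [8] and to inexact proximal Langevin methods [2]. It needs no function values, tolerance or regularity constant.

To describe its effect, define the pair of convex conjugates

$$H(v)=4\sqrt{1+\sigma^2|v|^2}-4,\qquad H^*(u)=4-4\sqrt{1-|u|^2/(16\sigma^2)}\quad(|u|\le4\sigma),$$

and the upper and lower envelopes of a convex function,

$$F^+(y)=\max_{|u|\le4\sigma}\{F(y+u)-H^*(u)\},\qquad F^-(\theta)=\min_{x\in B}\Big\{F(x)+\frac{|x-\theta|^2}{8\sigma^2}\Big\}.\tag{3}$$

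**Proposition 2.** *For every convex $F$ and every $\theta$, the inner loop started from $\theta$ stops after a finite number $K$ of evaluations. Its output $x^+$ satisfies, for every $y\in B$,*

$$|x^+-y|^2\le|\theta-y|^2+\sigma^2\Big(F^+(y)-F^-(\theta)-\frac{K-1}2\Big).\tag{4}$$

No gradient norm appears in (4). Moreover, every repetition is paid for by a decrease in squared distance, as in the convergence proof of the perceptron [15].

### 4.2 Bias of SGTD

At a given point, the envelopes in (3) can be arbitrarily far from $F$. The next two results show that their effect on the posterior is controlled by posterior averages.

**Proposition 3.** *Assume Condition 1. Let $a\ge0$ and $r\in(0,\infty]$, with $a>0$ or $r<\infty$. Suppose that*

$$\Lambda(\theta)=\mathbb E\min\Big\{\frac{|\nabla F(\theta)|^2}{4a},\ r|\nabla F(\theta)|\Big\}$$

*is $\pi$-integrable, where the first entry is omitted if $a=0$ and the second if $r=\infty$. Then*

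$$\int\exp\Big(-\mathbb E\min_{|u|\le r}\{F(\theta+u)+a|u|^2\}\Big)d\theta\le Z\exp\Big(\int\Lambda\,d\pi\Big).$$

**Proposition 4.** *Assume Condition 1. Let $\bar H=\int\mathbb EH(\nabla F)\,d\pi$ and $A=\{y:f^+(y)\le f(y)+1\}$. Then*

$$\pi(A^c)\le2e^4\bar H,\qquad\int_A\mathbb E[F^+-F]\,d\pi\le e^5\bar H.$$

Proposition 4 is a maximal inequality. It bounds the largest increase of a loss over a whole ball by an average of its gradient, with no factor depending on $d$.

The error of SGTD is governed by

$$\mathcal E=\int\mathbb E\min\{\sigma^2|\nabla F|^2,\ \rho|\nabla F|\}\,d\pi+\pi(B^c)+\frac{d\sigma^2}{\rho^2}.\tag{5}$$

Without projection, this is simply $\mathcal E=\sigma^2J$. Let $\mu_t$ be the law of $\theta^{(t)}$, let $\bar\mu_T=\frac1T\sum_{t=1}^T\mu_t$, and let $R_0^2=\int|\theta-x^{(0)}|^2\pi(d\theta)$.

**Theorem 1.** *Assume Condition 1 and $\mathcal E\le c$. For every $x^{(0)}\in B$ and $T\ge1$,*

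$$\mathrm{Hel}^2(\bar\mu_T,\pi)+\frac1T\sum_{t=1}^T\mathbb E[K_t-1]\le C\Big(\frac{R_0^2}{T\sigma^2}+\mathcal E\Big).\tag{6}$$

*The chain $\theta^{(t)}$ has a unique invariant distribution $\pi_\sigma$, to which it converges in total variation from every starting point. At stationarity,*

$$\mathrm{Hel}^2(\pi_\sigma,\pi)+\mathbb E[K_t-1]\le C\mathcal E.\tag{7}$$

Since $\mathrm{Hel}^2\le1$, the bound on the error in (6) holds for every step-size. The restriction $\mathcal E\le c$ is needed for the statements about cost and stationarity. In particular, when $\rho=\infty$, mis-specifying $\sigma^2$ by a factor $k$ inflates the error bound by at most a factor $k$.

Suppose the noise has total variance at most $\tau^2$. Then $J\le M^2+\tau^2$ if $f$ is $M$-Lipschitz, and integration by parts gives $J\le Ld+\tau^2$ if $\nabla f$ is $L$-Lipschitz. So (6) has the form of both the Lipschitz and the smooth bounds of [7], in squared Hellinger distance rather than relative entropy, and it requires neither assumption.

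With a Gaussian prior, the last iterate converges geometrically up to the same bias.

**Corollary 1.** *Assume Condition 1, $\rho=\infty$ and $\sigma^2J\le c$. If every realization of $F$ is $m$-strongly convex, then*

$$W_2^2(\mu_t,\pi)\le C\Big(e^{-m\sigma^2t/12}R_0^2+\frac{\sigma^2J}m\Big).$$

### 4.3 Breaking-point of all minibatch samplers

The breaking point of [14] limits what one Barker flip can do. We now find the limit for arbitrary algorithms.

**Definition 1.** *Consider randomized algorithms that know $(p,d,R,G,\varepsilon)$, draw independent copies of $F$, and evaluate their subgradients at adaptively chosen points. Let $\mathcal Q$ be the smallest integer such that some algorithm, making at most $\mathcal Q$ evaluations on every run, outputs a point whose law $\mu$ satisfies $\mathrm{Hel}^2(\mu,\pi)\le\varepsilon$ for every model obeying Conditions 1 and 2.*

No model satisfies these conditions unless $RG\ge d/3$; see (15). The next theorem therefore covers all admissible parameters, up to a constant factor in this constraint.

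**Theorem 2.** *For every $p\in(1,2]$ there are constants $c_p,C_p>0$ such that, for all $d\ge1$, $RG\ge10d$ and $0<\varepsilon\le c$,*

$$c_p\Big(\frac{(RG)^p}\varepsilon\Big)^{\frac1{p-1}}\le\mathcal Q\le C_p\Big(\frac{(RG)^p}\varepsilon\Big)^{\frac1{p-1}}\Big(\log\frac1\varepsilon\Big)^{\frac{2p-1}{p-1}}.$$

*The upper bound is attained by SGTD, run in blocks of random length with a cap on the cost of each block. The lower bound holds even if an evaluation reveals the whole function $F$.*

For $p=2$ the complexity is $R^2G^2/\varepsilon$, up to a factor $\log^3(1/\varepsilon)$. The last sentence of the theorem shows that exact proximal maps or Hessians of the minibatch losses cannot improve this rate.

Theorem 2 is a worst-case statement. For smooth targets with uniformly light-tailed noise, the dependence on $\varepsilon$ can be polylogarithmic [6].

## 5 Examples

### 5.1 Skewed targets

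In the toy example of [14] the target is $\pi_\alpha(\theta)=2\phi(\theta)\Phi(\alpha\theta)$ and the gradient noise is additive. As $\alpha\to\infty$ the density develops a wall and $J\to\infty$. With additive noise, however, the first moment of $\nabla f$ is enough.

**Corollary 2.** *Assume Condition 1 with $F(\theta)=f(\theta)+\langle\eta,\theta\rangle$, where $\mathbb E\eta=0$ and $\mathbb E|\eta|^2=\tau^2$. For $\rho=\infty$, Theorem 1 holds with*

$$\mathcal E=\sigma\int|\nabla f|\,d\pi+\sigma^2\tau^2.$$

For the skew-normal target, $\int|f'|\,d\pi_\alpha=2\max\pi_\alpha\le4\phi(0)$. Hence $\mathrm{Hel}^2(\pi_\sigma,\pi_\alpha)\le C(\sigma+\sigma^2\tau^2)$ for small $\sigma$, uniformly in $\alpha$. The stability under increasing skewness that [14] observed for SGBD thus holds provably for SGTD.

### 5.2 Well-specified models

Consider (1) with a positive, differentiable, log-concave prior and likelihood, and with minibatches drawn without replacement. Suppose that the data are generated from the model and that each score has mean zero, with Fisher information $I_i(\theta)$.

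The data and a posterior draw have the same joint law as the data and the true parameter. Given that parameter, the scores are independent and centred. Therefore

$$\mathbb E_{\mathrm{data}}[J]=\mathbb E_{\mathrm{prior}}\Big[|\nabla\log p(\theta)|^2+\frac Nn\sum_{i=1}^N\operatorname{tr}I_i(\theta)\Big].$$

The error bound in (6) is linear in $J$ when $\rho=\infty$, so it can be averaged over the data. The average bias of SGTD is then controlled by the Fisher information of the model.

For Poisson regression with covariates $a_i$ and prior $N(0,m^{-1}I)$, the gradient and its variance grow exponentially in $\theta$, and yet

$$\mathbb E_{\mathrm{data}}[J]=md+\frac Nn\sum_{i=1}^N|a_i|^2e^{|a_i|^2/(2m)}.$$

## 6 Conclusion

For convex losses, the worst-case cost of minibatch sampling is determined by the spread of the posterior and by the size of the stochastic gradient under the posterior. Bounding each move, as SGBD does, is not enough to control the invariant distribution in this class. Reusing a steep minibatch under a tether is enough, and it attains the optimal rate up to logarithms of the accuracy.

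We have not optimized the constants, and we report no numerical experiments. Convexity of the individual losses is used throughout. Non-convex losses, momentum, and the optimal dependence on accuracy in total variation remain to be studied under posterior moment conditions.

## A Appendix

### A.1 Miscellaneous

Write $\mathrm{Ent}(\mu)=\int\mu\log\mu$. A log-concave probability density has finite entropy and finite moments of all orders. We use the following published results.

- **(F1)** [18] If $h(\theta,t)$ is jointly log-concave, then $t\mapsto\int h(\theta,t)\,d\theta$ is log-concave.
- **(F2)** [7, Lemma 5] Let $\mu,\nu$ have finite second moments, let $\mathrm{Ent}(\nu)<\infty$, and put $\mu'=\mu*N(0,\sigma^2I)$. Then $W_2^2(\mu',\nu)\le W_2^2(\mu,\nu)+\sigma^2(\mathrm{Ent}(\nu)-\mathrm{Ent}(\mu'))$.
- **(F3)** [12, Lemma 5.17] If $\pi$ is log-concave and $\int|\theta|^2d\pi\le R^2$, then $\pi(|\theta|>sR)\le e^{1-s}$ for $s>1$.
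- **(F4)** [16] If $\nu$ is $m$-strongly log-concave, then $W_2^2(\mu,\nu)\le\frac2m\mathrm{KL}(\mu\,\|\,\nu)$ for every $\mu$.

Under Condition 1 we have $|\partial_jF(\theta)|\le\max_\pm F(\theta\pm e_j)-F(\theta)$, so $\nabla F(\theta)$ is integrable. Its mean is a subgradient of $f$, and hence equals $\nabla f(\theta)$ for almost every $\theta$.

With $s=\sigma|v|$, we have $H(v)=4s^2/(1+\sqrt{1+s^2})$. Since $\max(2,s)\le1+\sqrt{1+s^2}\le\max(4,2s)$,

$$\min\{s^2,2s\}\le H(v)\le\min\{2s^2,4s\}.\tag{8}$$

Also, $H$ is $4\sigma$-Lipschitz and $0\le H^*\le4$.

### A.2 Proofs

#### A.2.1 Proof of Proposition 1

Let $\mathbf 1=(1,1)$, $\mathbf e=(1,-1)$, $s=\langle\mathbf1,\theta\rangle$ and $r=\langle\mathbf e,\theta\rangle$. For $W\ge1$, let $F$ be uniform on the three convex functions

$$F_0=\|\theta\|_1-2s,\qquad F_\pm=\|\theta\|_1+s+(s\pm Wr-W^2)_+.$$

Then $f\ge\|\theta\|_1$, and both hinge terms vanish when $\|\theta\|_1\le W/2$. Hence $\pi\le Ce^{-\|\theta\|_1}$ and $|\nabla F|\le C+CW1_{\{\|\theta\|_1\ge W/2\}}$. It follows that $R,J\le C$, uniformly in $W$.

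The cone $\mathcal C=\{s-W|r|>W^2\}$ lies in the positive quadrant. On it, $\nabla F_0=-\mathbf1$ and $\nabla F_\pm=3\cdot\mathbf1\pm W\mathbf e$. While in $\mathcal C$, the chain is therefore a random walk with independent, identically distributed, integrable increments. Since $\psi$ is odd, their mean is

$$\tfrac13\big[\psi(\mathbf1)+\psi(W\mathbf e-3\cdot\mathbf1)-\psi(W\mathbf e+3\cdot\mathbf1)\big].$$

This mean is a multiple of $\mathbf1$, by symmetry under exchange of the two coordinates. For each of the four schemes, $\psi(\mathbf1)$ is a positive multiple of $\mathbf1$, and the difference of the last two terms tends to zero as $W\to\infty$. Fix $W$ so large that the mean is a positive multiple of $\mathbf1$.

By the strong law of large numbers, $s-W|r|\to+\infty$ along this walk started at zero, so its infimum over time is almost surely finite. The function $s-W|r|$ is superadditive. Thus, from any point where it is large enough, the chain stays in $\mathcal C$ and tends to infinity with probability at least $1/2$.

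Except for extreme SGBD, the transition densities are everywhere positive, so such points are reached with positive probability from every start. A stationary sequence tends to infinity with probability zero, so no invariant probability exists. □

#### A.2.2 Proof of Proposition 2

Consider one pass of the inner loop, from $x\in B$ to $x'$. Put

$$D=|x-y|^2-|\theta-y|^2,\qquad e=x-\theta,\qquad\delta=\lambda\sigma^2v,$$

and define $D'$ from $x'$ in the same way as $D$. Projection does not increase the distance to $y\in B$. Expanding $|x-\lambda e-\delta-y|^2$ therefore gives

$$D'\le(1-\lambda)D-\lambda(1-\lambda)|e|^2+2\langle\delta,y-x\rangle+2\lambda\langle\delta,e\rangle+|\delta|^2.$$

Since $\lambda\le1/2$, we have $2\lambda\langle\delta,e\rangle\le\frac\lambda4|e|^2+2|\delta|^2$. Hence

$$D'\le(1-\lambda)D-\tfrac\lambda4|e|^2+2\lambda\sigma^2\langle v,y-x\rangle+3|\delta|^2.\tag{9}$$

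Convexity gives $F(y+u)\ge F(x)+\langle v,y-x\rangle+\langle v,u\rangle$. Subtracting $H^*(u)$ and maximizing over $u$, we obtain

$$\langle v,y-x\rangle\le F^+(y)-F(x)-H(v).$$

Because $\lambda\le\min\{1/2,1/(\sigma|v|)\}$, inequality (8) gives $H(v)\ge2\lambda\sigma^2|v|^2$. Equivalently, $2\lambda\sigma^2H(v)\ge4|\delta|^2$. Also $F(x)+|e|^2/(8\sigma^2)\ge F^-(\theta)$. Substituting into (9),

$$D'\le(1-\lambda)D+\lambda\Gamma-|\delta|^2,\qquad\Gamma=2\sigma^2\big(F^+(y)-F^-(\theta)\big).$$

Initially $D\le0$. After $k$ passes, $\omega_k=\prod_{i\le k}(1-\lambda_i)\ge1/2$. Iterating the last inequality,

$$D_k\le(1-\omega_k)\Gamma-\frac12\sum_{i\le k}|\delta_i|^2.$$

Every pass that does not end the loop has $\lambda=1/(\sigma|v|)$, and so $|\delta|=\sigma$. Since $\Gamma$ is finite and $D_k\ge-|\theta-y|^2$, the loop ends. At that time $\omega_K=1/2$, which gives (4). □

#### A.2.3 Proof of Proposition 3

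For $t\in[0,1]$, let

$$f_t(\theta)=\mathbb E\inf_{|u|\le r}\{F(\theta+tu)+ta|u|^2\},$$

so that $f_0=f$ and $f_t\le f$.

This function is jointly convex in $(\theta,t)$. Indeed, take triples $(\theta_i,t_i,u_i)$ and convex weights $\alpha_i$, with $t=\sum\alpha_it_i>0$. The vector $u=\sum\alpha_it_iu_i/t$ satisfies $|u|\le r$ and $t|u|^2\le\sum\alpha_it_i|u_i|^2$, and convexity of $F$ completes the check. The case $t=0$ is immediate.

The subgradient inequality at a point $y$ gives

$$f_t(\theta)\ge f(y)+\langle\mathbb E\nabla F(y),\theta-y\rangle-t\Lambda(y).$$

Choosing one $y$ with $\Lambda(y)<\infty$ shows that $f_t$ is bounded below on bounded sets, uniformly in $t$. Choosing $y=\theta$ gives $0\le f-f_t\le t\Lambda$.

Fix a ball $U$ of finite radius and let $Z_t=\int_Ue^{-f_t}$. By (F1), $\log Z_t$ is concave. Therefore, for $0<t\le1$,

$$\log\frac{Z_1}{Z_0}\le\frac1t\log\frac{Z_t}{Z_0}\le\frac{Z_t-Z_0}{tZ_0}\le\frac1{Z_0}\int_U\Lambda e^{-f_t}.$$

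The function $\Lambda$ is Lebesgue integrable on $U$, because $\pi$ is bounded away from zero there. By dominated convergence, the right-hand side tends to $Z_0^{-1}\int_U\Lambda e^{-f}$ as $t\downarrow0$. Letting $U$ increase to $\mathbb R^d$ proves the claim. □

#### A.2.4 Proof of Proposition 4

Let $\varphi:\mathbb R^d\to\mathbb R$ be convex. Let $U$ be a bounded Borel set and $U'$ its closed $4\sigma$-neighbourhood. We prove that

$$\int_U\big(e^{-\varphi}-e^{-\varphi^+}\big)\le e^4\int_{U'}H(\nabla\varphi)\,e^{-\varphi},\tag{10}$$

$$\int_{U\cap A}(\varphi^+-\varphi)\,d\pi\le e^5\int_{U'}H(\nabla\varphi)\,d\pi.\tag{11}$$

Mollifications of $\varphi$ are convex and converge locally uniformly, and so do their upper envelopes. Their gradients are locally bounded and converge almost everywhere. Keeping $\pi$ and $A$ fixed, we may therefore assume that $\varphi$ is smooth.

For $t\in[0,1]$, put

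$$\varphi_t(z)=\max_{|u|\le4\sigma}\{\varphi(z+tu)-tH^*(u)\}.$$

This is convex and Lipschitz in $t$, with $\varphi_0=\varphi\le\varphi_t$ and $\varphi_1=\varphi^+$. Denote its left derivative in $t$ by $\dot\varphi_t\ge0$.

*The contact set.* Fix $t>0$. Let $\Gamma_t$ be the set of all points $y=z+tu$, where $z\in\mathbb R^d$ and $u$ attains the maximum defining $\varphi_t(z)$. This set is closed, by continuity and compactness of the ball $\{|u|\le4\sigma\}$.

Every maximizer is interior, because the radial derivative of $H^*$ diverges at the boundary. The first and second order conditions give

$$u=\nabla H(\nabla\varphi(y)),\qquad0\preceq t\nabla^2\varphi(y)\preceq\nabla^2H^*(u)=\big[\nabla^2H(\nabla\varphi(y))\big]^{-1}.$$

Thus $z=S_t(y)$ for the smooth map $S_t(y)=y-t\nabla H(\nabla\varphi(y))$, and $S_t(\Gamma_t)=\mathbb R^d$. The Jacobian of $S_t$ is similar to

$$I-t(\nabla^2H)^{1/2}\,\nabla^2\varphi\,(\nabla^2H)^{1/2},$$

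whose eigenvalues lie in $[0,1]$ on $\Gamma_t$. By the area formula, every Borel function $k\ge0$ satisfies

$$\int_{\mathbb R^d}k(z)\,dz\le\int_{\Gamma_t}k(S_t(y))\,dy.\tag{12}$$

*Pointwise bounds.* Let $y\in\Gamma_t$ and $z=S_t(y)$, with maximizer $u$. For $s<t$, using the same $u$ in $\varphi_s(z)$ gives

$$\varphi_t(z)-\varphi_s(z)\le(t-s)\big(\langle\nabla\varphi(y),u\rangle-H^*(u)\big)=(t-s)H(\nabla\varphi(y)).$$

Hence $\dot\varphi_t(z)\le H(\nabla\varphi(y))$. Since $H^*\le4$, we also have $e^{-\varphi_t(z)}\le e^4e^{-\varphi(y)}$. Finally, if $z\in A$, then $f(y)\le f^+(z)+4\le f(z)+5$, so $\pi(z)\le e^5\pi(y)$.

Apply (12) to $k=1_U\dot\varphi_te^{-\varphi_t}$ and to $k=1_{U\cap A}\dot\varphi_t\pi$, and integrate over $t\in(0,1)$. This proves (10) and (11).

*Conclusion.* Let $U$ increase to $\mathbb R^d$. Taking $\varphi=f$ in (10) and using Jensen's inequality,

$$(1-e^{-1})\,\pi(A^c)\le e^4\int H(\nabla f)\,d\pi\le e^4\bar H.$$

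Taking $\varphi=F$ in (11) and averaging over $F$ gives the second claim. □

#### A.2.5 Proof of Theorem 1

We construct two distributions close to $\pi$, one for each envelope, and then sum (4) along the chain.

*The upper envelope.* For small $c$, the assumption $\mathcal E\le c$ implies $\sigma\le\rho$. By (8), $\bar H\le4\mathcal E$. Proposition 4 then gives $\pi(A\cap B)\ge1-C\mathcal E\ge1/2$. Let $\pi^+$ be $\pi$ conditioned on $A\cap B$. Again by Proposition 4,

$$\begin{aligned}\mathrm{Ent}(\pi^+)+\int\mathbb EF^+d\pi^+&=-\log Z-\log\pi(A\cap B)+\int\mathbb E[F^+-F]\,d\pi^+\\&\le-\log Z+C\mathcal E.\end{aligned}\tag{13}$$

*The lower envelope.* Let $V=\mathbb EF^-$ and $Z^-=\int e^{-V}$. We claim that $Z^-\le Ze^{C\mathcal E}$. For $\rho=\infty$, this is Proposition 3 with $a=1/(8\sigma^2)$ and $r=\infty$.

Suppose $\rho<\infty$. Then $Z^-<\infty$, because $V(\theta)\ge\mathbb E\min_BF+\mathrm{dist}(\theta,B)^2/(8\sigma^2)$. If $|\theta|\le2\rho$, all of $B$ lies within distance $3\rho$ of $\theta$. Proposition 3 with $r=3\rho$ therefore gives

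$$\int_{|\theta|\le2\rho}e^{-V}\le Ze^{3\mathcal E}.$$

If $|\theta|>2\rho$ and $x\in B$, then $|x-\theta|^2-|x-\theta/2|^2=\frac34|\theta|^2-\langle x,\theta\rangle\ge\rho^2$. Thus $V(\theta)\ge V(\theta/2)+\rho^2/(8\sigma^2)$. Using $d\le\rho^2/(16\sigma^2)$,

$$\int_{|\theta|>2\rho}e^{-V}\le2^de^{-\rho^2/(8\sigma^2)}Z^-\le e^{-\rho^2/(16\sigma^2)}Z^-\le16\,\mathcal E Z^-.$$

Adding the two bounds proves the claim.

Let $\pi^-=e^{-V}/Z^-$. Since $V\le f$ on $B$, we have $\pi^-\ge e^{-C\mathcal E}\pi1_B$. Hence $\mathrm{TV}(\pi^-,\pi)\le C\mathcal E$.

*Summation.* Let $w_t=W_2^2(\mathrm{law}(x^{(t)}),\pi^+)$, so that $w_0\le2R_0^2$. By (F2),

$$W_2^2(\mu_t,\pi^+)\le w_{t-1}+\sigma^2\big(\mathrm{Ent}(\pi^+)-\mathrm{Ent}(\mu_t)\big).$$

Couple $\theta^{(t)}$ optimally with $y\sim\pi^+$, independently of the new minibatch. Taking expectations in (4),

$$w_t\le W_2^2(\mu_t,\pi^+)+\sigma^2\Big(\int\mathbb EF^+d\pi^+-\int V\,d\mu_t-\tfrac12\mathbb E[K_t-1]\Big).$$

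These expectations are well defined. Indeed, $F$ and $F^-$ have affine minorants with integrable coefficients, obtained from the subgradient at a fixed point $y_0$. When $\rho=\infty$ we choose $y_0$ with $\mathbb E|\nabla F(y_0)|^2<\infty$. The two displays also show inductively that all second moments are finite.

Add the two displays. By (13), the bound on $Z^-$, and the identity $\mathrm{KL}(\mu_t\|\pi^-)=\mathrm{Ent}(\mu_t)+\int V\,d\mu_t+\log Z^-$, we obtain

$$\mathrm{KL}(\mu_t\,\|\,\pi^-)+\tfrac12\mathbb E[K_t-1]\le\frac{w_{t-1}-w_t}{\sigma^2}+C\mathcal E.\tag{14}$$

Average over $t\le T$ and use convexity of relative entropy. Together with (2), the triangle inequality and $\mathrm{TV}(\pi^-,\pi)\le C\mathcal E$, this proves (6).

*Stationarity.* The averaged form of (14) bounds $\mathrm{KL}(\bar\mu_T\|\pi^-)$ uniformly in $T$. The densities $d\bar\mu_T/d\pi^-$ are therefore uniformly integrable. By the Dunford–Pettis theorem, a subsequence of $\bar\mu_T$ converges against all bounded measurable functions to a probability distribution $\pi_\sigma$.

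Let $P$ be the kernel of the chain $\theta^{(t)}$. Since $\mathrm{TV}(\bar\mu_TP,\bar\mu_T)\le1/T$, the limit is invariant. Relative entropy and integrals of nonnegative functions are lower semicontinuous under this convergence. Applying this to the function $\theta\mapsto\mathbb E[K_t-1\mid\theta^{(t)}=\theta]$ and to $\mathrm{KL}(\cdot\|\pi^-)$ gives (7).

Every $P(\theta,\cdot)$ has a positive Lebesgue density. The chain is thus irreducible and aperiodic, with $P(\theta,\cdot)\ll\pi_\sigma$ for all $\theta$. Uniqueness and convergence from every point follow from [23, Theorem 1 and Corollary 1]. □

#### A.2.6 Proof of Corollary 1

Let $\theta^*$ minimize $f$. Integration by parts and strong convexity give

$$d=\int\langle\nabla f,\theta-\theta^*\rangle\,d\pi\le\frac1m\int|\nabla f|^2d\pi\le\frac Jm.$$

So $m\sigma^2d\le\mathcal E\le c$. The Moreau envelope $F^-$ is $m/(1+4\sigma^2m)$-strongly convex, and hence $\pi^-$ is $m/2$-strongly log-concave.

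By the previous proof, $\pi^+\le e^{C\mathcal E}\pi$ and $\pi\le e^{C\mathcal E}\pi^-$. Fact (F4) therefore bounds both $W_2^2(\pi^+,\pi)$ and $W_2^2(\pi^+,\pi^-)$ by $C\mathcal E/m$. The law of $x^{(t-1)}$ is within $\sigma\sqrt d$ of $\mu_t$ in $W_2$. The triangle inequality and (F4) now give

$$w_{t-1}\le\frac{12}m\mathrm{KL}(\mu_t\,\|\,\pi^-)+\frac{C\mathcal E}m.$$

Inserting this in (14) yields $w_t\le(1-m\sigma^2/12)w_{t-1}+C\sigma^2\mathcal E$. Iterate, and use $W_2^2(\mu_t,\pi)\le3\big(\sigma^2d+w_{t-1}+W_2^2(\pi^+,\pi)\big)$. □

#### A.2.7 Proof of Theorem 2

The vector field $\chi(\theta)=\theta/\max\{|\theta|,2R\}$ has norm at most one. Its divergence is nonnegative, and equals $d/(2R)$ on $\{|\theta|<2R\}$, a set of probability at least $3/4$. Integrating by parts,

$$\frac{3d}{8R}\le\int\operatorname{div}\chi\,d\pi=\int\langle\chi,\nabla f\rangle\,d\pi\le G,\qquad\text{so}\qquad d\le3RG.\tag{15}$$

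*Upper bound.* It suffices to achieve error $C\varepsilon$ and then rescale $\varepsilon$. Set

$$\rho=R\log(e/\varepsilon),\qquad M=\big((\rho G)^p/\varepsilon\big)^{1/(p-1)},\qquad\sigma^2=\rho^2/M.$$

We bound the three terms in (5). Since $\min(a,b)\le a^{p-1}b^{2-p}$, the first is at most $M^{1-p}(\rho G)^p=\varepsilon$. The second is at most $\varepsilon$ by (F3). For small $\varepsilon$ we have $\rho G\ge3RG\ge d$, so $M\ge d/\varepsilon$ and the third is at most $\varepsilon$. Thus $\mathcal E\le3\varepsilon$.

We view SGTD as a chain on pairs $(\theta,x)$. Let $\nu$ be its invariant law, whose first marginal is $\pi_\sigma$. Put $T_0=\lceil C_0M\rceil$. A *block* runs the chain for a number of iterations drawn uniformly from $\{1,\dots,T_0\}$. If this would take more than $2T_0$ evaluations, the block is aborted and returns $(0,0)$. An abort implies $\sum_{t\le T_0}(K_t-1)>T_0$. Let $Q$ be the kernel of a block.

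Every starting point $x\in B$ has $R_0^2\le4\rho^2$. Choose the absolute constant $C_0$ large and $\varepsilon$ small, so that the right-hand side of (6) at $T=T_0$ is at most $1/128$. By Markov's inequality, a block is aborted with probability at most $1/128$. Without the cap, its $\theta$-output would be within $1/8$ of $\pi$ in total variation, by (2). The conditional law of its $x$-output given its $\theta$-output would not depend on the start. Consequently any two rows of $Q$ are within $2(1/8+1/128)\le1/2$ in total variation.

Without the cap, a block preserves $\nu$. By (7) and Markov's inequality, a block started from $\nu$ is aborted with probability at most $C\varepsilon$. So $\mathrm{TV}(\nu Q,\nu)\le C\varepsilon$, and every law $\mu$ on $\mathbb R^d\times B$ satisfies

$$\mathrm{TV}(\mu Q,\nu)\le\tfrac12\mathrm{TV}(\mu,\nu)+C\varepsilon.$$

After $k=\lceil\log_2(1/\varepsilon)\rceil$ blocks, the law of $\theta$ is within $C\varepsilon$ of $\pi_\sigma$ in total variation. By (2) and (7), its squared Hellinger distance from $\pi$ is at most $C\varepsilon$. The number of evaluations is at most $2T_0k$, which is the stated bound.

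*Lower bound.* By rescaling $\theta$ we may take $R=1$ and $G\ge10d$. Assume $\varepsilon\le10^{-4}$. Let

$$f_0(\theta)=4|\theta_1|+d\sum_{j\ge2}\theta_j^2,\qquad\pi_0\propto e^{-f_0}.$$

Choose $b>0$ so that the event $E=\{\theta_1>b\}$ has $\pi_0(E)=50\varepsilon$. Let $h(\theta)=196(\theta_1-b)_+$, and define $q$ by

$$q^{1-p}=\frac{(G/392)^p}{2\varepsilon}.$$

Our restrictions on $G$ and $\varepsilon$ ensure that $q<1$.

In model 0, $F=f_0$ always. In model 1, $F=f_0+h/q$ with probability $q$, and $F=f_0$ otherwise. The target of model 1 is $\pi_1\propto e^{-f_0-h}$.

Adding $h$ divides the unnormalized mass of $E$ by $50$ and reduces the normalizing constant by at most a factor $2$. Hence $\pi_1(E)\le2\varepsilon$. Under either target, $\theta_1$ has second moment at most $1/4$, and the other coordinates contribute at most $1/2$ in total. Moreover, $\nabla f_0$ has $L^2$ norm at most $\sqrt{16+2d^2}\le5d\le G/2$. The additional gradient in model 1 has $L^p$ norm at most $196(2\varepsilon q^{1-p})^{1/p}=G/2$. Both models therefore satisfy Conditions 1 and 2.

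Let $\nu_0,\nu_1$ be the output laws of a successful algorithm in the two models. For $i=0,1$,

$$\Big|\sqrt{\nu_i(E)}-\sqrt{\pi_i(E)}\Big|\le\sqrt2\,\mathrm{Hel}(\nu_i,\pi_i)\le\sqrt{2\varepsilon}.$$

It follows that $\nu_0(E)\ge32\varepsilon$ and $\nu_1(E)\le8\varepsilon$.

The algorithm inspects at most $\mathcal Q$ copies of $F$. In model 1, the first $\mathcal Q$ copies all equal $f_0$ with probability $(1-q)^{\mathcal Q}$, and in that case the algorithm behaves exactly as in model 0. Thus $\nu_1(E)\ge(1-q\mathcal Q)\,\nu_0(E)$. This forces $\mathcal Q\ge3/(4q)$, as required. □

#### A.2.8 Proof of Corollary 2

For $\rho=\infty$, the proof of Theorem 1 uses only three facts about the noise: that $\mathbb E|\nabla F(y_0)|^2<\infty$ at some point, that $\bar H\le4\mathcal E$, and that $Z^-\le Ze^{C\mathcal E}$. The first is clear. The second follows from $H(\nabla f+\eta)\le4\sigma|\nabla f|+2\sigma^2|\eta|^2$.

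For the third, write $S=\int|\nabla f|\,d\pi$. The inequality $\langle\eta,u\rangle+|u|^2/(16\sigma^2)\ge-4\sigma^2|\eta|^2$ gives

$$V(\theta)\ge\min_u\Big\{f(\theta+u)+\frac{|u|^2}{16\sigma^2}\Big\}-4\sigma^2\tau^2.$$

Let $\xi\ge0$ be a random variable with $\mathbb P(\xi\ge s)=e^{-s^2/16}$. For every $u$,

$$e^{-f(\theta+u)-|u|^2/(16\sigma^2)}=e^{-f(\theta+u)}\,\mathbb P(\sigma\xi\ge|u|)\le\mathbb E\exp\Big(-\min_{|u'|\le\sigma\xi}f(\theta+u')\Big).$$

Maximize over $u$ and integrate over $\theta$. Proposition 3, applied to the deterministic loss $f$ with $a=0$ and $r=\sigma\xi$, gives $Z^-\le Ze^{4\sigma^2\tau^2}\mathbb Ee^{\sigma S\xi}$. Since $\sigma S\le1$, convexity yields $\mathbb Ee^{\sigma S\xi}\le1+\sigma S\,\mathbb Ee^\xi$. Hence $Z^-\le Ze^{C\mathcal E}$. □
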